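# Hybrid Necessary Principle for Mixable Control Restrictions: Hamiltonian Maximization and a Converse

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study hybrid optimal control problems, with data of class $C^1$ in the state, in which a switching restricts the controls available afterwards. The admissible sets are assumed to be closed in $L^1$, lower semicontinuous in the switching points and times, and *mixable*. All pointwise constraints are mixable, and so are all convex constraints when the data are affine in the control. We prove a Hybrid Necessary Principle whose multipliers are nontrivial and maximize the integrated Hamiltonian. One multiplier serves all variations when the directional derivative of the maximized Hamiltonian is concave. Under a regularity assumption, our condition is also sufficient for optimality after a perturbation of higher order.

**Index Terms—** Hybrid systems, maximum principle, control restrictions, continuous selections

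## I. INTRODUCTION

A hybrid system consists of finitely many control systems, the locations, and of rules for passing from one to another. When these rules constrain only states and times, optimal trajectories obey the Hybrid Maximum Principle (HMP) [17], [19]; see also [2], [6], [8], [16]. There the controls available in a location do not depend on the point at which it is entered. This fails in simple mechanical models, such as a car with gears [7].

For such systems Garavello and Piccoli proved the Hybrid Necessary Principle (HNP) [13, Theorem 1]. It assigns multipliers to each convex cone generated by variations with fixed switching times. The Hamiltonian maximization is lost, and the multipliers depend on the cone. Moreover the statement does not exclude zero multipliers, and Example 1 below shows that in general it cannot.

Another approach treats the switching point as a state variable and applies results on mixed constraints [5] or differential inclusions [4], [10], [18]. The last two works use convex cones inside a tangent cone, as the HNP does. These theories allow nonsmooth dynamics, which we do not. But they need restrictions that act pointwise in time and depend on the switching point in a (pseudo-)Lipschitz way at each time. Already a waiting time that depends on the switching point violates this.

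We recover nontriviality and maximization for closed mixable restrictions that are merely lower semicontinuous in $L^1$. The sequence of locations is fixed, while switching times may vary. The main result, Theorem 1, is a topological condition on the set of multipliers. For regular families of variations it has a converse, so it cannot be strengthened by any condition that is insensitive to perturbations of higher order. Theorem 2 extracts multiplier rules from it. For Lipschitz mixable restrictions these give the convex cone rule of the HNP with nontriviality and maximization added, and Example 4 shows that both theorems are strictly stronger than that rule. In an arbitrary hybrid system, the theorems apply to every closed, mixable, lower semicontinuous subfamily of the admissible controls.

Several ideas come from earlier work. Running the locations in parallel is the device of [6], [8]. Mixability is related to Gamkrelidze's quasiconvex families [12] and Takahashi's convex metric spaces [20]. Our selection result rests on a theorem of Michael [14]; for decomposable sets such selections are due to Fryszkowski [11]. Extension of maps into spheres characterizes robust solvability of equations [9, Lemma 3.3], and extremality up to perturbation was studied in [1]. For the usual cone separation method, which we replace, see [15].

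Section II fixes the problem and the notation. Section III introduces *mixable sets* and *families of variations*. Section IV states and proves the principle, and Section V contains an explicit switching formula and the examples.

## II. BASIC DEFINITIONS

We use the model of [13]. In a location $q$ the state $x\in\mathbb R^{n_q}$ obeys $\dot x=f_q(x,u)$ with $u\in U_q$, the running cost is $L_q(x,u)$, and the time spent there lies in an interval $J_q$. A switching from $(q,x)$ to $(q',x')$ requires $(x,x')\in\mathcal S_{q,q'}$, and the next control must belong to a set $\mathcal U_{q,x,q',x'}$ of measurable functions. Problem $\mathcal P$ is to minimize the sum of running, switching and endpoint costs under endpoint constraints.

Fix a feasible trajectory $\mathbf X$ visiting $q_1,\dots,q_\nu$. We compare it with trajectories visiting the same locations, and in each location we count time from the entry. Throughout we assume:

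**(A)** Each $U_q$ is a compact metric space. The maps $f_q,L_q$ are locally Lipschitz in $(x,u)$ and have jointly continuous partial derivatives in $x$. The switching and endpoint costs are continuous near the reference points and differentiable at them.

*Definition 1:* The *switching data* are $a=(\xi,\eta,\tau)$, where $\xi_i,\eta_i,\tau_i$ are the entry point, the exit point and the duration in the $i$-th location. We denote by $S$ the set of data satisfying the switching, duration and endpoint constraints. For $a\in S$, $\mathcal U(a)$ is the set of tuples $u=(u_1,\dots,u_\nu)$ of controls allowed by $a$, and $\Phi(a)$ is the sum of the switching and endpoint costs.

Bars denote quantities belonging to $\mathbf X$. Fix $T>\max_i\bar\tau_i$. Add to each $U_{q_i}$ an isolated point $*$, equidistant from the others, at which $f_{q_i}$ and $L_{q_i}$ vanish. Extend $u_i$ by $*$ on $]\tau_i,T]$. Let $U$ be the product of the enlarged sets, with the sum metric $d_U$, and put
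$$n=\sum_i n_{q_i},\qquad f=(f_{q_1},\dots,f_{q_\nu}),\qquad L=\sum_iL_{q_i},\qquad F=(f,L).$$
Controls are now points of the complete metric space $\mathcal Y=L^1(0,T;U)$, with $d(u,w)=\int_0^Td_U(u,w)\,dt$.

For $(a,u)$ near $(\bar a,\bar u)$, the problem $\dot x=f(x,u)$, $x(0)=\xi$ has a unique solution on $[0,T]$. The maps
$$C(a,u)=\Phi(a)+\int_0^TL(x,u)\,dt,\qquad e(a,u)=\big(x(T)-\eta,\ C(\bar a,\bar u)-C(a,u)\big)$$
are continuous. We write vectors of $\mathbb R^n\times\mathbb R$ as $e=(e',e_0)$.

*Definition 2:* $\mathbf X$ is a *local solution* of $\mathcal P$ if $e'(a,u)=0$ implies $e_0(a,u)\le0$, for all $(a,u)$ near $(\bar a,\bar u)$ with $a\in S$ and $u\in\mathcal U(a)$.

Let $B$ be the closed unit ball of $\mathbb R^n$ and let $H=\psi\cdot f-\psi_0L$.

*Definition 3:* The *adjoint pair* $(\psi,\psi_0)$ of $p\in B$ is given by
$$\psi_0=1-|p|,\qquad \dot\psi=-D_xH(\bar x,\psi,\psi_0,\bar u),\qquad\psi(T)=p .$$
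We set $\hat p=(p,\psi_0)$.

These pairs are nontrivial, and every nontrivial adjoint pair with $\psi_0\ge0$ is a positive multiple of one of them. The abnormal ones correspond to $p\in\partial B$. For a control $u$ and an increment $b=(b_\xi,b_\eta,b_\tau)$ of the data, define
$$h(p,u)=\int_0^T\big[H(\bar x,\psi,\psi_0,u)-H(\bar x,\psi,\psi_0,\bar u)\big]dt,$$
$$\ell(p,b)=\psi(0)\cdot b_\xi-\psi(T)\cdot b_\eta-\psi_0\nabla\Phi(\bar a)\cdot b,$$
$$s(u)=\int_0^T|F(\bar x,u)-F(\bar x,\bar u)|\,dt .$$
Both $h$ and $\ell$ are linear in $\hat p$. In particular $h(p,u)=\hat p\cdot\Lambda(u)$ for an integral functional $\Lambda:\mathcal Y\to\mathbb R^{n+1}$. The maps $\Lambda$ and $s$ are Lipschitz, and
$$|\Lambda(u)|\le Ms(u),\qquad s(u)\le M\,d(u,\bar u).\tag{1}$$
Here and below $M$ denotes a constant.

## III. ADMISSIBLE VARIATIONS

We first linearize $e$, allowing for both needle variations and uniformly small ones.

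*Lemma 1:* As $(a,u)\to(\bar a,\bar u)$, uniformly in $p\in B$,
$$\hat p\cdot e(a,u)=\ell(p,a-\bar a)+h(p,u)+o(1)\big(|a-\bar a|+s(u)\big).$$

*Proof:* Let $y=x-\bar x$. Gronwall's lemma gives $\|y\|_\infty\le M(|\xi-\bar\xi|+s(u))$. Omitting $\psi,\psi_0$ from the arguments of $H$,
$$\frac{d}{dt}(\psi\cdot y)-\psi_0\big[L(x,u)-L(\bar x,\bar u)\big]=H(\bar x,u)-H(\bar x,\bar u)+R,$$
where $R=H(x,u)-H(\bar x,u)-D_xH(\bar x,\bar u)\,y$. If $\mu$ is a bounded modulus of continuity of $D_xF$ near the reference arc, then
$$|R|\le M\|y\|_\infty\,\mu\big(\|y\|_\infty+d_U(u,\bar u)\big).$$
The integral of the last factor tends to zero, because $u\to\bar u$ in measure. Now integrate the identity and expand $\Phi$ at $\bar a$. ∎

We call *test functionals* the components of $\Lambda$ and $-\Lambda$, the function $s$, and the functions $d(\cdot,w)$ with $w\in\mathcal Y$.

*Definition 4:* A set $\mathcal D\subset\mathcal Y$ is *mixable* if, given $u^0,u^1\in\mathcal D$, $\varepsilon>0$ and finitely many test functionals $\phi$, there is $u\in\mathcal D$ such that, for each of them,
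$$\phi(u)\le\tfrac12\phi(u^0)+\tfrac12\phi(u^1)+\varepsilon .$$

By iteration, the midpoint may be replaced by any finite convex combination; we call this *mixing*. The closure of a mixable set is mixable. So is its intersection with $\{\phi<c\}$, if $\phi$ is a nonnegative combination of test functionals. The function $-h(p,\cdot)$ is such a combination.

*Remark 1:* The following subsets of $\mathcal U(a)$ are mixable.

1) Sets closed under concatenation, in particular singletons and sets defined by arbitrary pointwise constraints $u(t)\in U(t,a)$. Indeed, if $u^0$ and $u^1$ are alternated on finer and finer uniform grids, every test functional converges to the mean of its two values.
2) The part of such a set satisfying a budget $\int_0^tg(u)\,dt'<b(t)$ for all $t\in[0,T]$, with $g,b$ continuous. Under alternation these primitives converge uniformly.
3) Convex sets, if the $U_q$ are convex subsets of a Euclidean space and $f_q,L_q$ are affine in $u$. Then all test functionals are convex. This covers rate limits, bounds on the total variation and sampled controls.

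A set-valued map is *lower semicontinuous* (l.s.c.) if the points whose value meets a given open set form an open set.

*Definition 5:* A *family of variations* is a triple $(K,\mathbf a,\mathcal D)$, where $K\subset\mathbb R^m$ is a closed cone, not necessarily convex, and $\mathbf a,\mathcal D$ are defined near $0$ in $K$ and satisfy:

1) $\mathbf a$ is continuous with values in $S$, and $\mathbf a(v)=\bar a+Av+o(|v|)$ for a linear map $A$;
2) $\mathcal D(v)\subset\mathcal U(\mathbf a(v))$ is closed and mixable, $\bar u\in\mathcal D(0)$, and $\mathcal D$ is l.s.c.

The main case is the following. Let $K$ be a Boltyanskii approximating cone to $S$ at $\bar a$, that is, a closed convex cone for which 1) holds with $A$ the identity. If $\mathcal U$ is l.s.c. near $\bar a$ with closed mixable values, we may take $\mathcal D=\mathcal U\circ\mathbf a$. We call this the *full family* over $K$.

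*Definition 6:* An *admissible variation* in the direction $v\in K$ is a collection of controls $u_{\delta,w}\in\mathcal D(\delta w)$, defined for small $\delta>0$ and for $w\in K$ near $v$, such that $s(u_{\delta,w})/\delta$ is bounded and $\sup_wd(u_{\delta,w},\bar u)\to0$ as $\delta\to0$. We set
$$\mathcal H'(p;v)=\sup\ \liminf_{\delta\to0^+,\ w\to v}\frac{h(p,u_{\delta,w})}{\delta},$$
where the supremum is over these variations and $\sup\emptyset=-\infty$.

No continuity in $(\delta,w)$ is required. The function $\mathcal H'$ is a lower directional derivative of the maximized integrated Hamiltonian, localized at $\bar u$. It is lower semicontinuous on $B\times K$. Indeed, a variation in the direction $v$ is also one in all nearby directions, and by (1) the vectors $\Lambda(u_{\delta,w})/\delta$ are bounded.

The next two results let us combine unrelated variations into a continuous one.

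*Lemma 2:* Let $\mathcal D$ be closed and mixable, and let $B^k$ be the closed unit ball of $\mathbb R^k$. Every continuous $g:\partial B^k\to\mathcal D$ has a continuous extension $B^k\to\mathcal D$ whose values lie within distance $4(k+1)\operatorname{diam}g(\partial B^k)$ of $g(\partial B^k)$.

*Proof:* Take a locally finite triangulation of the open ball whose simplices shrink to points as they approach the boundary. Label each vertex $j$ with the value $u_j$ of $g$ at a nearest boundary point. For a simplex $\sigma$, let $|\sigma|$ be the number of its vertices and $\Delta_\sigma$ the diameter of the set of their labels. Put $\theta=1/(4k+4)$ and $\kappa=1-2\theta$.

Proceeding by increasing dimension, label the barycenter of $\sigma$ with a control $u_\sigma\in\mathcal D$ such that
$$d(u_\sigma,w)\le\frac1{|\sigma|}\sum_{j\in\sigma}d(u_j,w)+\theta\Delta_\sigma .\tag{2}$$
Here $w$ runs over the labels of the vertices of all simplices containing $\sigma$, and of the barycenters of the proper faces of $\sigma$. These are finitely many, so $u_\sigma$ exists by mixing. If $\Delta_\sigma=0$, take the common label.

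For a proper face $\sigma'$ of $\sigma$, two applications of (2) give
$$d(u_\sigma,u_{\sigma'})\le\frac{1}{|\sigma||\sigma'|}\sum_{j\in\sigma}\sum_{i\in\sigma'}d(u_i,u_j)+2\theta\Delta_\sigma\le\Big(1-\frac1{|\sigma|}+2\theta\Big)\Delta_\sigma\le\kappa\Delta_\sigma,$$
because the terms with $i=j$ vanish and $|\sigma|\le k+1$.

Repeat the construction on the barycentric subdivision, and so on. Let $\sigma$ be a simplex of any generation. The simplices obtained from it by $l$ subdivisions have $\Delta\le\kappa^l\Delta_\sigma$. Each label created in $\sigma$ by the $l$-th subdivision lies within $\kappa^l\Delta_\sigma$ of an older label in $\sigma$. Hence all the labels in $\sigma$ form a set of diameter at most
$$\Big(1+2\sum_{l\ge1}\kappa^l\Big)\Delta_\sigma\le\Delta_\sigma/\theta .$$

For each $l$, two sufficiently close points of an initial simplex lie in simplices of generation $l$ with a common vertex. So the labelling is uniformly continuous on a dense subset of each initial simplex. Since $\mathcal D$ is complete, it extends to a continuous map of the open ball into $\mathcal D$, with oscillation at most $\Delta_\sigma/\theta$ on $\sigma$. This gives the stated bound. Since $\Delta_\sigma\to0$ near the boundary, the map joins continuously with $g$. ∎

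*Proposition 1:* Let $Z$ be a subset of a Euclidean space. Every l.s.c. map from $Z$ to the nonempty closed mixable subsets of $\mathcal Y$ has a continuous selection.

*Proof:* We use Michael's theorem [14, Theorem 1.2]. It gives a continuous selection of any l.s.c. map from a paracompact space of dimension at most $k+1$ to the nonempty closed subsets of a complete metric space, under two conditions on maps of spheres of dimension at most $k$:

- every such map into a value is contractible in that value;
- each neighborhood $O$ of a point in the union of the values contains a neighborhood $O'$ such that, for every value $\mathcal D$, every such map into $\mathcal D\cap O'$ is contractible in $\mathcal D\cap O$.

Lemma 2 yields both conditions for every $k$. ∎

## IV. HYBRID NECESSARY PRINCIPLE

Fix a family of variations $(K,\mathbf a,\mathcal D)$.

*Definition 7:* We say that $p\in B$ satisfies the *Hamiltonian maximization* if $h(p,u)\le0$ for every $u\in\mathcal D(0)$. The set of such $p$ is denoted by $N$. The *multiplier set* $\mathcal M$ consists of the pairs $(p,v)\in N\times K$ such that
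$$\ell(p,Av)+\mathcal H'(p;v)\le0 .$$
We put $W=(B\times K)\setminus\mathcal M$.

The sets $N$ and $\mathcal M$ are closed. If $\mathcal D(0)$ consists of the measurable selections of a measurable closed-valued map $U(t)$, then $p\in N$ means that $\bar u(t)$ maximizes $H$ over $U(t)$ for a.e. $t$.

*Definition 8:* The *retraction condition* holds if there is a continuous map $Y:W\to\partial B$ such that $Y(p,v)=p$ whenever $|p|=1$.

A ball does not retract onto its boundary, so this condition forces multipliers to exist. In the setting of the HMP, a single $p^*$ satisfies $(p^*,v)\in\mathcal M$ for all $v$, and $Y$ is the radial projection from $p^*$.

Let $G=\{(v,u):u\in\mathcal D(v)\}$ and $r(v,u)=|v|+s(u)$.

*Definition 9:* A *tangent problem* is a continuous map $E=(E',E_0)$, from a neighborhood of $(0,\bar u)$ in $G$ to $\mathbb R^n\times\mathbb R$, such that
$$E(v,u)=e(\mathbf a(v),u)+o(1)\,r(v,u)\qquad\text{as }(v,u)\to(0,\bar u).$$
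We say that $\mathbf X$ is *optimal for* $E$ if $E'=0$ implies $E_0\le0$ near $(0,\bar u)$.

Thus the matching conditions and the cost are changed by continuous terms of higher order, which may depend on the whole control.

*Definition 10:* The family is *regular* if, for all $(p,v)\in N\times K$,
$$\limsup_k h(p,u_k)/\delta_k\le\mathcal H'(p;v)$$
whenever $\delta_k\to0^+$, $v_k\to v$ in $K$, $u_k\in\mathcal D(\delta_kv_k)$, $u_k\to\bar u$ and $s(u_k)=O(\delta_k)$.

In other words, the upper and lower directional derivatives agree.

*Theorem 1:* **(Hybrid Necessary Principle).** Assume (A) and let $(K,\mathbf a,\mathcal D)$ be a family of variations.

1) If $\mathbf X$ is a local solution of $\mathcal P$, or more generally is optimal for some tangent problem, then the retraction condition holds.
2) If the family is regular and the retraction condition holds, then $\mathbf X$ is optimal for some tangent problem.

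*Proof:* By Lemma 1, every tangent problem satisfies, uniformly in $p\in B$,
$$\hat p\cdot E(v,u)=\ell(p,Av)+h(p,u)+o(1)\,r(v,u).\tag{3}$$
Steps 1–3 prove the first assertion, and Step 4 proves the second.

*Step 1: local variations.* We claim that each $(p_0,v_0)\in W$ has a neighborhood $O$ and a constant $c>0$ with the following property. For every $\rho>0$ there is $\delta_0>0$ such that, for $(p,v)\in O$ and $0<\delta<\delta_0$, some $u\in\mathcal D(\delta v)$ satisfies
$$d(u,\bar u)<\rho,\qquad\delta\,\ell(p,Av)+h(p,u)>c\big(\delta+r(\delta v,u)\big).\tag{4}$$

Suppose first that $\ell(p_0,Av_0)+\mathcal H'(p_0;v_0)>0$. By Definition 6 and (1), there are an admissible variation and $\gamma>0$ such that
$$\delta\,\ell(p,Av)+h(p,u_{\delta,v})>\gamma\delta$$
for $(p,v)$ near $(p_0,v_0)$ and small $\delta$. Since $r(\delta v,u_{\delta,v})=O(\delta)$ and $u_{\delta,v}\to\bar u$ uniformly in $v$, the claim follows.

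Otherwise $p_0\notin N$, so $h(p_0,u^*)>0$ for some $u^*\in\mathcal D(0)$. Choose a bounded $O$ and $c>0$ such that $h(p,u^*)-cs(u^*)\ge3c$ on $O$. Given $\rho$, take $\lambda\in\,]0,1]$ with $\lambda\,d(u^*,\bar u)<\rho$, and mix $u^*$ and $\bar u$ with weights $\lambda$ and $1-\lambda$. We obtain an element of $\mathcal D(0)$ on a whole neighborhood of which
$$d(u,\bar u)<\rho,\qquad h(p,u)-cs(u)>\lambda c\quad\text{for all }(p,v)\in O .$$
By lower semicontinuity, this neighborhood meets $\mathcal D(\delta v)$ for all $(p,v)\in O$ and small $\delta$. The remaining terms of (4) are $O(\delta)$, so the claim holds in this case too.

*Step 2: continuous scales.* Let $\mathbf X$ be optimal for $E$, and write $z=(p,v)$. Take a locally finite partition of unity $\{\lambda_j\}$ on $W$ subordinate to the neighborhoods of Step 1, with constants $c_j$, and set $c(z)=\sum_j\lambda_j(z)c_j$.

For each $z$ we have $c(z)\le c_j$ for some $j$ with $\lambda_j(z)>0$, and locally only finitely many $j$ occur. Hence, given $z_0\in W$ and $\rho>0$, system (4) with $c=c(z)$ is solvable for all $z$ near $z_0$ and all small $\delta$.

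The same averaging shows that a requirement met locally by all small positive constants is met by a continuous positive function. We use this twice.

First choose a continuous $\rho(z)>0$ such that, at all points $(v',u)\in G$ with $|v'|\le\rho(z)$ and $d(u,\bar u)\le\rho(z)$:

- $E$ is defined, and $E'=0$ implies $E_0\le0$;
- the remainder in (3) is at most $c(z)\,r(v',u)$ in absolute value.

Then choose a continuous $\delta(z)>0$ such that $\delta(z)|v|\le\rho(z)$ and (4) is solvable with $c(z),\rho(z),\delta(z)$.

*Step 3: the retraction.* Let $\mathcal E(z)$ be the closure of the set of solutions $u\in\mathcal D(\delta(z)v)$ of (4). It is nonempty, and it is mixable by the remarks after Definition 4. The inequalities in (4) are strict and continuous in $(z,u)$, so $\mathcal E$ is l.s.c. Proposition 1 gives a continuous selection $u(z)$, which satisfies (4) with weak inequalities. By (3) and the choice of $\rho(z)$,
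$$\hat p\cdot E\big(\delta(z)v,u(z)\big)\ge c(z)\delta(z)>0 .\tag{5}$$

Set $Z(z)=E'(\delta(z)v,u(z))$. If $Z(z)=0$, then (5) gives $E_0>0$, contrary to optimality. So $Z$ never vanishes. By (5) again, $p\cdot Z(z)>0$ when $|p|=1$.

Take a continuous $\chi:W\to[0,1]$ equal to $1$ on $\{|p|=1\}$ and to $0$ on $\{p\cdot Z\le0\}$. The field $\chi p+(1-\chi)Z$ equals $Z$ where $\chi=0$, and has positive scalar product with $p$ elsewhere. Its normalization is the required map $Y$.

*Step 4: the converse.* Write $e$ for $e(\mathbf a(v),u)$, and put $\mu(v,u)=|v|+d(u,\bar u)$. We claim that for every integer $j\ge1$ there is $\mu_j>0$ such that, for $(v,u)\in G$ and $p\in B$,
$$\mu\le\mu_j,\quad r>0,\quad\hat p\cdot e\ge r/j\qquad\Longrightarrow\qquad(p,v/r)\in W .\tag{6}$$

Otherwise there are $(v_k,u_k)\to(0,\bar u)$ and $p_k$ such that $\hat p_k\cdot e(\mathbf a(v_k),u_k)\ge r_k/j$ and $(p_k,v_k/r_k)\in\mathcal M$, where $r_k=r(v_k,u_k)\to0^+$. Along a subsequence, $(p_k,v_k/r_k)\to(p,w)\in\mathcal M$. Since $s(u_k)\le r_k$, formulas (1) and (3) give
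$$\ell(p,Aw)+\liminf_kh(p,u_k)/r_k\ge1/j .$$
By regularity, this contradicts $(p,w)\in\mathcal M$.

We may assume that $\mu_j$ decreases strictly to $0$. Take a continuous function $\varepsilon$ on $[0,\mu_1]$ with $\varepsilon(0)=0$ and $\varepsilon\ge2/j$ on $[\mu_{j+1},\mu_j]$. Put
$$b=\varepsilon(\mu)\,r,\qquad G^*=\{\mu\le\mu_1,\ r>0\},\qquad G^+=\{(v,u)\in G^*:e_0\ge b\}.$$
Then $b>0$ on $G^*$, and $G^+$ is closed in $G^*$. Define $\zeta:G^+\to\mathbb R^n$ by
$$\zeta=\begin{cases}Y(p,v/r)-p,\ \text{ where }p=e'/b,&\text{if }|e'|\le b,\\0,&\text{if }|e'|\ge b.\end{cases}$$
In the first case $\hat p\cdot e\ge b(|p|^2+1-|p|)\ge b/2$, so $(p,v/r)\in W$ by (6). The two formulas agree when $|e'|=b$. Thus $\zeta$ is continuous and $|\zeta|\le2$. By Tietze's theorem it extends to $G^*$ with the same bound.

Set $E=(e'+b\zeta,\ e_0-b)$ on $G^*$. Where $r=0$, the trajectory and the cost are those of $\mathbf X$, and we set $E=e=0$. Since $|E-e|\le3\varepsilon(\mu)r$, the map $E$ is a tangent problem.

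If $E_0>0$, the point lies in $G^+$. There $E'$ is either $e'$ with $|e'|\ge b$, or $bY(p,v/r)$. In both cases $E'\ne0$. Hence $\mathbf X$ is optimal for $E$. ∎

*Remark 2:* Assertion 2) does not say that $\mathbf X$ solves $\mathcal P$. It says that, for a regular family, the retraction condition implies every necessary condition that is valid for all tangent problems and depends only on their common first-order data.

We now derive multiplier rules. The passage from 1) to 2) below is Browder's partition of unity argument [3]. A function with values in $[-\infty,+\infty]$ is called concave if its strict hypograph is convex.

*Theorem 2:* Assume (A). Let $\mathbf X$ be a local solution of $\mathcal P$, and let $(K,\mathbf a,\mathcal D)$ be a family of variations.

1) For every continuous $\mathbf v:B\to K$ there is $p\in N$ with $(p,\mathbf v(p))\in\mathcal M$.
2) Let $K$ be convex. Let $g\le\mathcal H'$ be a function on $N\times K$ that is lower semicontinuous in $p$ and concave in $v$. Then there is $p\in N$ such that
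$$\ell(p,Av)+g(p,v)\le0\qquad\text{for all }v\in K.\tag{7}$$
3) If $K$ is convex and $\mathcal H'(p;\cdot)$ is concave for each $p\in N$, then a single $p\in N$ satisfies $(p,v)\in\mathcal M$ for all $v\in K$.

*Proof:* If 1) failed, $p\mapsto Y(p,\mathbf v(p))$ would retract $B$ onto $\partial B$.

Suppose that 2) fails. Then the open sets
$$O_v=(B\setminus N)\cup\{p\in N:\ell(p,Av)+g(p,v)>0\},\qquad v\in K,$$
cover $B$. Take a finite partition of unity $\lambda_j$ subordinate to sets $O_{v_j}$, and put $\mathbf v=\sum_j\lambda_jv_j$. By concavity, $\ell(p,A\mathbf v(p))+g(p,\mathbf v(p))>0$ on $N$. This contradicts 1).

For 3), take $g=\mathcal H'$. ∎

To compare with the HNP, let $K$ be a Boltyanskii approximating cone to $S$. Denote by $\mathcal T$ the set of pairs $(v,\beta)\in K\times\mathbb R^{n+1}$ for which there are $a_\delta\in S$ and $u_\delta\in\mathcal U(a_\delta)$ such that, as $\delta\to0^+$,
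$$\frac{a_\delta-\bar a}{\delta}\to v,\qquad u_\delta\to\bar u,\qquad s(u_\delta)=O(\delta),\qquad\frac{\Lambda(u_\delta)}\delta\to\beta .$$

*Corollary 1:* Assume (A) and let $\mathbf X$ be a local solution of $\mathcal P$. Suppose that, near $\bar a$, the map $\mathcal U$ has closed mixable values and is Lipschitz for the Hausdorff distance. Then for every convex cone $\widehat K\subset\mathcal T$ there is $p\in B$ that satisfies the Hamiltonian maximization over $\mathcal U(\bar a)$ and
$$\ell(p,v)+\hat p\cdot\beta\le0\qquad\text{for all }(v,\beta)\in\widehat K .\tag{8}$$

*Proof:* Use the full family. Given $(v,\beta)\in\mathcal T$, choose $u_{\delta,w}\in\mathcal U(\mathbf a(\delta w))$ with
$$d(u_{\delta,w},u_\delta)\le M|\mathbf a(\delta w)-a_\delta|+\delta^2 .$$
This is an admissible variation, and it shows that $\mathcal H'(p;v)\ge\hat p\cdot\beta$. Apply (7) with $g(p,v)=\sup\{\hat p\cdot\beta:(v,\beta)\in\widehat K\}$. ∎

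*Remark 3:* Suppose that durations are fixed and that $K$ is the product of the cones $K_1,\dots,K_\nu$ of [13]. Suppose also that $K_i$, for $i<\nu$, contains all tangent vectors to the $i$-th switching set, as it may for manifolds and convex sets.

Follow a map of variations $V$ of [13] along a ray, and replace the initial and final points in its switching data by an admissible curve tangent to $k\in K_\nu$. The weak* convergence required of $V$ gives $s(u_\delta)=O(\delta)$, by uniform boundedness, and the convergence of $\Lambda(u_\delta)/\delta$. So we obtain a pair in $\mathcal T$. By Lemma 1, it depends linearly on $k$ and on the corresponding vector of the cone $K_V$.

Each convex cone in $\bigcup_VK_V$ therefore yields a cone $\widehat K$. Inequality (8) is then the sum of the covector inequality, the switching conditions and the endpoint condition of [13], with $\psi_1^-=-\psi_1(0)$; the other auxiliary covectors cancel.

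When no abnormal multiplier can be reversed, the retraction condition has an elementary form.

*Proposition 2:* Let the family be regular, and suppose that $N$ contains no pair of antipodal points of $\partial B$. Then the retraction condition holds if and only if for each $v\in K$ there is $p$ with $(p,v)\in\mathcal M$.

*Proof:* Necessity follows as in Theorem 2, with $\mathbf v$ constant.

Conversely, regularity shows that, for $p\in N$, $\mathcal H'(p;v)$ is the supremum of $\hat p\cdot\beta$ over the limit points $\beta$ of $\Lambda(u_k)/\delta_k$, taken along the sequences of Definition 10. Hence $\{\lambda\hat q:\lambda\ge0,\ (q,v)\in\mathcal M\}$ is a closed convex cone. By hypothesis it is nonzero and contains no line.

For $(p,v)\in W$, separation gives $y=(y',y_0)$ such that $\hat p\cdot y>0$, and $\hat q\cdot y<0$ whenever $(q,v)\in\mathcal M$. Since $\mathcal M$ is closed and $B$ is compact, the same $y$ works near $(p,v)$. A partition of unity makes $y$ continuous on $W$.

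If $y'=0$, then $y_0>0$, so $\hat q\cdot y\ge0$ for all $q$, which is impossible. Also $p\cdot y'>0$ when $|p|=1$. Conclude as in Step 3, with $Z=y'$. ∎

## V. A SWITCHING FORMULA AND EXAMPLES

Let $U_q=[0,1]^l$, and let $f_q,L_q$ be affine in $u$. Suppose that $\mathcal U(a)$ consists of the measurable controls with
$$u_{ij}(t)\le g_{ij}\big(t-\theta_{ij}(a)\big)\qquad\text{for a.e. }t\in[0,\tau_i].$$
Thus, after a switching, each input is released along a profile $g_{ij}$, with a delay $\theta_{ij}$ that depends on the switching data.

Assume that $g_{ij}:\mathbb R\to[0,1]$ has bounded variation and that $\theta_{ij}$ is of class $C^1$. Assume also that $\gamma_{ij}(t)=g_{ij}(t-\theta_{ij}(\bar a))$ is continuous at $0$ and at $\bar\tau_i$. Write the contribution of location $i$ to $H$ along $(\bar x,\psi)$ as $\sigma_{i0}(t)+\sum_j\sigma_{ij}(t)u_{ij}$. The $\sigma_{ij}$ are continuous on $[0,T]$. With $\sigma^+=\max\{\sigma,0\}$, put
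$$H_i=\sigma_{i0}(\bar\tau_i)+\sum_j\sigma_{ij}^+(\bar\tau_i)\gamma_{ij}(\bar\tau_i).$$

*Proposition 3:* In this setting, let $\mathbf X$ be a local solution and let $K$ be a Boltyanskii approximating cone to $S$. The full family is regular. Moreover there is a nontrivial adjoint pair such that, a.e. on $[0,\bar\tau_i]$, $\bar u_{ij}=\gamma_{ij}$ where $\sigma_{ij}>0$ and $\bar u_{ij}=0$ where $\sigma_{ij}<0$, and such that for all $v\in K$
$$\ell(p,v)+\sum_iH_i\,v_{\tau_i}-\sum_{i,j}\big(\nabla\theta_{ij}(\bar a)\cdot v\big)\int_0^{\bar\tau_i}\sigma_{ij}^+\,d\gamma_{ij}\le0 .\tag{9}$$

*Proof:* The sets $\mathcal U(a)$ are closed and mixable. We have
$$\|g_{ij}(\cdot-\theta)-g_{ij}(\cdot-\theta')\|_{L^1}\le\operatorname{Var}(g_{ij})\,|\theta-\theta'| .\tag{10}$$
Truncating controls, and extending them by $0$ when a duration grows, therefore shows that $\mathcal U$ is l.s.c.

The condition $p\in N$ is the stated description of $\bar u$. For such $p$, the maximum of $h(p,\cdot)$ over $\mathcal U(a)$ equals $\mathcal H(a)-\mathcal H(\bar a)$, where
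$$\mathcal H(a)=\sum_i\int_0^{\tau_i}\Big[\sigma_{i0}(t)+\sum_j\sigma_{ij}^+(t)\,g_{ij}(t-\theta_{ij}(a))\Big]dt .$$
A maximizer $u^a$ is obtained by taking the upper bound where $\sigma_{ij}>0$, zero where $\sigma_{ij}<0$, and the truncated extension of $\bar u_{ij}$ elsewhere. By (10), $d(u^a,\bar u)=O(|a-\bar a|)$.

Dropping the indices, Fubini's theorem gives
$$\int_0^{\bar\tau}\sigma^+(t)\big[\gamma(t-\varepsilon)-\gamma(t)\big]dt=-\int_{\mathbb R}\Big(\int_{t'}^{t'+\varepsilon}\sigma^+\mathbf 1_{[0,\bar\tau]}\,dt\Big)d\gamma(t').$$
Since $d\gamma$ has no atom at $0$ or $\bar\tau$, this equals $-\varepsilon\int_0^{\bar\tau}\sigma^+d\gamma+o(\varepsilon)$ by dominated convergence. The integrals from $\bar\tau_i$ to $\tau_i$ contribute $H_i(\tau_i-\bar\tau_i)+o(|a-\bar a|)$.

So $\mathcal H$ is differentiable at $\bar a$, and $\nabla\mathcal H(\bar a)\cdot v$ is given by the last two terms of (9). The controls $u^{\mathbf a(\delta w)}$ form an admissible variation that attains the upper bound for $h$. Hence the family is regular and $\mathcal H'(p;v)=\nabla\mathcal H(\bar a)\cdot v$. Apply part 3) of Theorem 2. ∎

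For $g_{ij}\equiv1$, inequality (9) collects the switching, transversality and Hamiltonian value conditions of the HMP. The Stieltjes integral produces an additional jump of the adjoint. It can be nonzero for step or Cantor profiles, although then the bound has zero derivative in $a$ at almost every time.

*Example 1 (mixability is needed):* Take one location, with $\dot x=u_1$, $L=-u_2$, duration $1$ and $x(0)=x(1)=0$. Admit the constant controls in $[-1,1]^2$ with $|u_1|\ge u_2^2$. Only $u=0$ is feasible, so it is optimal.

For $\beta\in\mathbb R^2$, take the initial point $v$ and the control $(\varepsilon\beta_1\pm\varepsilon^2\beta_2^2,\varepsilon\beta_2)$, with the sign of $\beta_1$. These are maps of variations in the sense of [13], and their cones fill $\mathbb R^3$. For this convex cone the covector inequality reads
$$(\psi^-+\psi)v+\psi\beta_1+\psi_0\beta_2\le0\qquad\text{for all }v,\beta .$$
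All multipliers therefore vanish. So nontriviality cannot be added to [13, Theorem 1], and mixability cannot be dropped from Corollary 1.

The remaining examples have two locations, both of duration $1$. The first has zero dynamics, zero cost and a free initial point $\xi$; it only stores a parameter $z=\eta_1$. The second starts and must end at $0$, with $\dot x=u'$, $L=-u''$ and $(u',u'')\in U(z)$. The reference trajectory is zero and $U(0)=\{0\}$. Thus $N=B$, $v=(\xi,z)$, $p=(\psi_1,\psi_2)$, and
$$\ell(p,v)=\psi_1\cdot(\xi-z),\qquad h(p,u)=\int_0^1(\psi_2\cdot u'+\psi_0u'')\,dt .$$

*Example 2 (lower semicontinuity is needed):* For $z\in\mathbb R^2$, let $U(z)=\{(z_1\pm z_2^2,z_2)\}$, with the plus sign exactly when $z_1\ge0$. Only $z=0$ is feasible. The function $\mathcal H'(p;v)=\psi_2z_1+\psi_0z_2$ is linear, yet $\ell+\mathcal H'\le0$ for all $v$ forces $\hat p=0$.

*Example 3 (concavity is needed for a single multiplier):* For $z\in\mathbb R$, let $U(z)=\{(\lambda|z|,\lambda z):|\lambda|\le1\}$. Every feasible trajectory has cost zero. Here $\mathcal H'(p;v)=\big|\psi_2|z|+\psi_0z\big|$. A multiplier valid for all $v$ would satisfy $\psi_1=0$ and $\psi_2\pm\psi_0=0$, which is impossible.

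*Example 4 (the improvements are strict):* For $z=(w,c)\in\mathbb C\times\mathbb R$ and $j=1,2$, let
$$U(z)=\{(R_j(w)+c^2,\,c)\},\qquad R_j(\rho e^{i\theta})=\rho\,e^{ij(\theta+\frac12\sin2\theta)} .$$
These restrictions are locally Lipschitz and mixable, and
$$\ell+\mathcal H'=\psi_1\cdot(\xi-z)+\psi_2\cdot R_j(w)+\psi_0c .$$
For $q=(q_1,q_2)\in B$, put $p(q)=(q_1,R_j(q_2))$, $z=(q_2,1-|q|)$ and $\xi=z+q_1$. Then $\ell+\mathcal H'=|q|^2+(1-|q|)^2>0$, so we have a continuous map $B\to W$. Composing it with $Y$ would extend a self-map of $\partial B$ of degree $j$ to all of $B$. Thus Theorem 1 excludes the zero trajectory for both values of $j$.

For $j=1$, the map $q\mapsto p(q)$ is a homeomorphism, so part 1) of Theorem 2 also excludes it. Corollary 1 does not. Indeed, $R_1$ is odd and is affine on no open set. So in any convex cone $\widehat K\subset\mathcal T$ the vectors $w$ lie on a line through $0$, and so do the vectors $R_1(w)$. A unit normal $\psi_2$ to the latter line, with $\psi_1=0$ and $\psi_0=0$, satisfies (8).

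For $j=2$, even part 1) of Theorem 2 is satisfied. Otherwise, for some continuous $\mathbf v$, the map $p\mapsto(\xi-z,R_2(w))$ would have positive scalar product with $p$ on $\partial B$, and hence degree one. But it factors through $(\mathrm{id},R_2)$, so its degree is even.

Finally, $DR_j$ is singular on the imaginary axis. A unit covector $\psi_2$ annihilating its range, with $\psi_1=0$ and $\psi_0=0$, satisfies the nonsmooth Euler–Lagrange conditions of [4] when $z$ is treated as a state. So those conditions exclude neither case.
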